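# Beyond Skip or Switch: The High-Capacity Limit of Age of Information for Large Correlated Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A status with $n$ finite-valued components evolves by jumps. Snapshots of it reach a transmitter according to a Bernoulli process and are to be reproduced exactly across a noiseless link of capacity $nC$. We study the smallest average Age of Information (AoI) over all causal codes, including codes that mix information about different updates. The components may interact and need not be Markov. We assume that the status is stationary, and that its jump intensities are bounded, obey a law of large numbers, and can be predicted from finely spaced past samples. We let $n\to\infty$ and then $C\to\infty$, with slots short enough that the time scale $\theta$ of rare silences in the arrivals, divided by the time scale $\tau$ set by the link, has a finite limit $x$. We prove that the minimum AoI is then asymptotic to $\tau F(x)$, where $F$ is an explicit three-piece function that is the same for every such status process. In this limit, packet policies with ideal differential compression are strictly suboptimal when $x<e$. Bufferless skip-or-switch policies lose an unbounded factor when $x>0$.

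## I. Introduction

A remote monitor is useful only if its copy of the monitored state is recent. The Age of Information (AoI) measures this as the time elapsed since the newest delivered update was generated [1]. When the state is large, an update occupies the link for many slots, and newer updates appear before it is finished. Wang, Feng and Yang [2], [3] asked what a bufferless source should do in this situation. For Bernoulli arrivals, they showed that the choice between skipping the new update and switching to it is governed by thresholds.

Preemption has been studied for exponential and new-better-than-used service times [4], for more general service distributions [5]–[7], and for arbitrary arrivals and sizes [8]. In all of these models an update is an opaque packet, so work spent on one update does nothing for the next. Successive snapshots of a large system, however, agree in most components. The source can therefore send information that will help to decode an update that has not yet been generated.

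Source coding for timeliness has been studied for independent symbols in [9]–[11]. Differential encoding of correlated updates is analyzed in [12], [13]. Sequential coding of correlated high-dimensional sources is treated under distortion criteria in [14], [15], and [16] finds the optimal mean-square tracking accuracy for an autoregressive source over a rate-limited link. None of these works determines the minimum AoI of correlated updates over all causal codes.

In this paper, we determine that minimum in the limit of many components followed by high capacity, under assumptions (A1)–(A3) of Sec. II. The status enters the answer only through its jump rate $\lambda$ and an entropy constant $\kappa$. For arrival probability $p\in(0,1)$ and slot length $\delta$, let

$$\tau=e^{-(C-\kappa)/\lambda},\qquad \theta=\frac{\delta\ln C}{\ln\frac1{1-p}}. \tag{1}$$

If $\theta/\tau\to x<\infty$, the minimum average AoI is asymptotic to $\tau F(x)$, where

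$$F(x)=\begin{cases}2\sqrt e, & 0\le x\le\sqrt e,\\[2pt] x+\dfrac{x}{2\ln x}, & \sqrt e\le x\le e,\\[6pt] x+\dfrac e2, & x\ge e.\end{cases} \tag{2}$$

Two effects produce this formula. First, a code that reports changes promptly also reveals when they happened, which wastes capacity. Second, the link runs so close to saturation that one long silence in the arrivals delays many later updates. Sec. III turns these effects into a lower bound for every code, Sec. IV constructs a matching code, and Sec. V bounds the loss of packet policies. We do not determine the minimum at a fixed capacity or when $\theta/\tau\to\infty$, and we do not address computational cost.

Several ingredients have precedents. Sending changes ahead of a snapshot is the pre-copy idea of live migration [17]. The cost of conveying timing goes back to Gallager [18]. The saving from leaving an order unspecified appears in bits-back coding [19] and in coding for sets [20]. Our conditioning on a delivery schedule is a change-of-measure argument in the style of [21].

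## II. System Model and Problem Formulation

Information is measured in nats. For each $n$, the status $X(t)=(X_1(t),\dots,X_n(t))$, $t\in\mathbb R$, is a stationary right-continuous jump process. Its components take values in an alphabet of fixed size $q$, and only one component jumps at a time. Let $\mathcal F_t$ be its history up to time $t$.

A *change* is a pair $z=(i,\sigma)$, meaning that component $i$ takes the new value $\sigma$. Let $c_z(t)$ be the stochastic intensity of $z$ given the history [22], taken jointly stationary with $X$. We assume the following as $n\to\infty$.

- **(A1)** $c_z(t)\le B$ for a constant $B\geq1$.
- **(A2)** In probability, $\frac1n\sum_z c_z(0)\to\lambda>0$ and $-\frac1n\sum_z c_z(0)\ln c_z(0)\to\kappa$.
- **(A3)** For every $\eta>0$ there is an $\epsilon_0>0$ with the following property. Suppose a finite set $D\subset(-\infty,0]$ meets every subinterval of $[-1/\epsilon_0,0]$ of length $\epsilon_0$. Then there are functions $\hat c_z\in[0,B]$ of $(X(s))_{s\in D}$ such that, for each $t\in(0,\epsilon_0]$, $\sum_z|c_z(t)-\hat c_z|\le\eta n$ with probability tending to one.

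**Remark:** These assumptions hold for independent copies of any stationary jump process with bounded intensities and a positive jump rate, Markov or not. Indeed, the intensity of one component is approximated in mean by a function of finitely many of its past values, and small time shifts rarely alter those values. The law of large numbers then gives (A2) and (A3). The assumptions also hold for interacting Markov systems with bounded rates in which one jump alters the rates by a bounded total amount, provided the stationary law satisfies (A2). High-temperature Ising dynamics on a torus is an example.

Time is divided into slots of length $\delta$. At the start $t$ of each slot, the update $X(t)$ arrives at the source with probability $p\in(0,1)$, independently of everything else.

**Definition 1 (Causal Code).** *At the start of each slot, the source chooses one of at most $e^{nC\delta}$ symbols, as an arbitrary function of the times and contents of all updates so far. The symbol is received at the end of the slot. The destination may then make one guess of each past update. An update is delivered when it is first guessed correctly.*

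This definition allows unlimited memory and gives credit for lucky guesses. The code of Sec. IV never outputs a wrong update.

Let $\Delta(t)$ be $t$ minus the newest time stamp delivered by time $t$, with $\Delta(0)=0$. Define

$$\Delta_n=\inf_{\text{codes}}\ \limsup_{L\to\infty}\frac1L\,\mathbb E\int_0^L\Delta(t)\,dt,\qquad \Delta^-=\liminf_{n\to\infty}\Delta_n,\qquad \Delta^+=\limsup_{n\to\infty}\Delta_n.$$

We fix $p$ and let $C\to\infty$, with $\delta=\delta(C)$ such that $\theta/\tau\to x\in[0,\infty)$. This implies $\delta=o(\tau)$. Here $\theta$ is the length of a silence that has probability about $1/C$, and $C=\kappa+\lambda\ln(1/\tau)$. Put

$$T^*=\max(x,\sqrt e),\qquad y^*=\min(T^*,e),\qquad P^*=\frac{y^*}{\ln y^*},$$

so that $F(x)=T^*+P^*/2$.

The terms $o(n)$ and $o_n(1)$ refer to $n\to\infty$ with everything else fixed. Other asymptotic notation refers to $C\to\infty$. The letter $K$ denotes constants that do not depend on $n$, $C$ or $L$.

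## III. Structure of an Arbitrary Code

We first record properties of the status that survive conditioning on any event of non-vanishing probability.

**Lemma 1.** *Let $E_n$ be events determined by $X$ with $\liminf_n\mathbb P(E_n)>0$, and take expectations and entropies under $\mathbb P(\cdot\mid E_n)$. Fix $s$ and $g>0$.*

*(a) Up to errors that are $o(n)$ in mean absolute value, $(s,s+g]$ contains $n\lambda g$ jumps. At most $n(qBg)^2$ of them are not the first jump of their component in that interval.*

*(b) If $U$ is an $\mathcal F_s$-measurable set of components, the expected number of its members that jump in $(s,s+g]$ is at most $qBg\,\mathbb E|U|+o(n)$.*

*(c) If $g\le1/2$, then*

$$\tfrac1nH(X(s+g)\mid\mathcal F_s)\ge Cg-\lambda g\ln\frac{g}{e\tau}-Kg^2\ln\frac1g-o_n(1). \tag{3}$$

*For all large $C$ and every $g>0$,*

$$\tfrac1nH(X(s+g)\mid\mathcal F_s)\ge Cg-(\lambda+1)\frac{g^2}{\tau}-o_n(1). \tag{4}$$

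**Proof:** Give each jump a predictable weight that is either bounded or equal to $\ln c_z$. By (A1), the sum of the weights minus its compensator has variance $O(n)$. This difference is therefore $o(n)$ in mean absolute value, and remains so after conditioning on $E_n$. Bounding the compensators with (A1) and (A2) gives (a) and (b).

For (c), let $\mathbb P_0$ be the law under which every possible jump after time $s$ has intensity one. Given $\mathcal F_s$, the log-likelihood ratio of the path on $(s,s+g]$ under $\mathbb P$ against $\mathbb P_0$ is [22]

$$\sum_{\text{jumps}}\ln c_z-\int_s^{s+g}\sum_zc_z(t)\,dt+n(q-1)g=ng(q-1-\lambda-\kappa)+o(n).$$

Conditioning on $E_n$ contributes at most a further $\ln(1/\mathbb P(E_n))$ to the conditional relative entropy. By data processing, the right side also bounds the conditional relative entropy of $X(s+g)$ against its law under $\mathbb P_0$.

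Under $\mathbb P_0$, a component ends at a specified different value with probability at most $g$. It ends unchanged with probability at most $e^{-(q-1)g+Kg^2}$. By (a), the cross entropy of $X(s+g)$ is thus at least
$$n\big[\lambda g\ln(1/g)+(q-1)g-Kg^2\ln(1/g)\big]-o(n).$$
Subtracting the relative entropy gives (3).

If $g>C\tau$, the right side of (4) is negative. Otherwise, the two subtracted terms in (3) total at most $(\lambda-Kg)g\ln(g/\tau)+Kg^2\ln(1/\tau)\le(\lambda+1)g^2/\tau$. ∎

The next lemma says that recent changes can hide only among the errors of an estimate.

**Lemma 2.** *Let $Y,Y'$ take values in an alphabet of size $q$, and let $\hat Y$ take values in that alphabet or equal an extra symbol "?". Suppose*

$$\mathbb P(Y\ne Y')\le\alpha,\qquad \mathbb P(\hat Y\notin\{Y,?\})\le\beta,\qquad \mathbb P(Y\ne Y',\ \hat Y\ne Y)\le\rho.$$

*Then, for every $r\in(0,1)$,*

$$H(Y\mid Y',\hat Y)\le\alpha\ln\frac{e(\alpha+\beta)}{\alpha}+\rho\ln\frac qr+r.$$

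**Proof:** Let $\rho'$ be the probability of $\{Y\ne Y',\hat Y\ne Y\}$. Reveal whether this event occurs, and reveal $Y$ if it does. This costs at most $\rho'\ln(eq/\rho')\le\rho'\ln(q/r)+r$.

Outside the event, $Y$ is determined unless $\hat Y\notin\{Y',?\}$. In that case either $Y=\hat Y\neq Y'$, which has probability $\alpha'\le\alpha$, or $Y=Y'\ne\hat Y$, which has probability $\beta'\le\beta$. The remaining entropy is at most

$$\alpha'\ln\frac{\alpha'+\beta'}{\alpha'}+\beta'\ln\Big(1+\frac{\alpha'}{\beta'}\Big)\le\alpha'\ln\frac{e(\alpha'+\beta')}{\alpha'},$$

and the last expression increases in both arguments. ∎

We now remove the dependence of the delivery times on the contents of the updates. Cut time into blocks whose length $L$ is a multiple of $\delta$, and shift one block to $[0,L]$. Give both terminals $\mathcal F_0$ and all arrival times, and reset the AoI to zero at time $0$. This can only lower the minimum cost.

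**Definition 2 (Schedule).** *The schedule of a block lists the time stamps $u_1<\dots<u_N$ and the delivery times $t_1<\dots<t_N\le L$ of the updates that reduce the AoI. Put $u_0=0$, $u_{N+1}=t_{N+1}=L$, $P_k=u_k-u_{k-1}$ and $T_k=t_k-u_k$.*

An instant $s\in(u_{k-1},u_k]$ contributes to the AoI from time $s$ until time $t_k$. Hence

$$\int_0^L\Delta(t)\,dt=\sum_{k=1}^{N+1}P_k\Big(T_k+\frac{P_k}2\Big). \tag{5}$$

Fix an arrival pattern in the block, and take codes along a subsequence of $n$ that attain the lower limit of the minimum expected cost. The number of schedules is finite and independent of $n$. Along a further subsequence, therefore, some schedule has a positive limiting probability and a cost no larger than that lower limit.

Choose such a schedule for each pattern and **condition on its occurrence**. Lemma 1 applies, and the times $u_k,t_k$ are now deterministic. Averaging over the patterns, define

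$$\bar P=\frac{\mathbb E\sum_kP_k^2}{L\tau},\qquad \bar T=\frac{\mathbb E\sum_kP_kT_k}{L\tau}.$$

By stationarity and (5),

$$\Delta^-/\tau\ge\bar T+\bar P/2. \tag{6}$$

In proving a lower bound we may assume $\Delta^-/\tau\le F(x)+1$, so $\bar P$ is bounded. For the rest of this section, $L\to\infty$ before $C\to\infty$.

Let $\mathcal G_t$ be generated by $\mathcal F_0$, the symbols of the block chosen by time $t$, and the updates $X(u_k)$ with $k\le N$ and $u_k\le t$. Then $\mathcal G_t\subset\mathcal F_t$.

**Lemma 3.** *Fix $\gamma,M>0$ and put $g=\gamma\tau$. For $t\in[u_{k-1},u_k)$, let*

$$y(t)=\begin{cases}\min(t-u_{k-1},\,T_k+g),&k\le N\text{ and }P_k\le M\tau,\\ t-u_{k-1},&\text{otherwise.}\end{cases}$$

*Then*

$$\frac{H(X(t+g)\mid\mathcal G_t)-H(X(t)\mid\mathcal G_t)}{ng}\ge C-\lambda\ln\frac{y(t)+g}{\tau}-o(1)\Big(1+\frac{y(t)}\tau\Big)-o_n(1),$$

*where $o(1)$ is uniform in $t$, $L$ and the schedule.*

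**Proof:** We omit the terms that vanish with $n$. The numerator on the left equals

$$H(X(t+g)\mid X(t),\mathcal G_t)-H(X(t)\mid X(t+g),\mathcal G_t).$$

The first term is bounded below by (3). Writing $y=y(t)$, it suffices to prove

$$\tfrac1nH(X(t)\mid X(t+g),\mathcal G_t)\le\lambda g\ln\frac{e(g+y)}g+o(g)\Big(1+\frac y\tau\Big). \tag{7}$$

Let $\hat Y_i$ be any estimate formed from $\mathcal G_t$ and $X_1(t),\dots,X_{i-1}(t)$. By the chain rule, the left side of (7) is at most $H(Y\mid Y',\hat Y)$, where $(Y,Y',\hat Y)=(X_i(t),X_i(t+g),\hat Y_i)$ for a uniformly random $i$. We apply Lemma 2 with $\alpha=\lambda g$ and $r=\tau^2$.

*Case 1: $y=t-u_{k-1}$.* Take $\hat Y_i=X_i(u_{k-1})$. Lemma 1 allows $\beta=\lambda y$ and $\rho=qBg\lambda y$. Since $\tau\ln(1/\tau)\to0$, (7) follows.

*Case 2: $y=T_k+g<t-u_{k-1}\le M\tau$.* We first bound the uncertainty about $X(t)$, using

$$H(X(t)\mid\mathcal G_t)=H(X(u_k)\mid\mathcal G_t)-H(X(u_k)\mid X(t),\mathcal G_t)+H(X(t)\mid X(u_k),\mathcal G_t).$$

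The first term is at most $nC(t_k-t)$, because $X(u_k)$ is decoded at time $t_k$. The second entropy is at least $n[C(u_k-t)-K\tau]$, by (4). The third is at most $nK\tau$, by Lemma 2 with the estimate $X(u_{k-1})$, for which $\alpha,\beta=O(\tau)$ and $\rho=O(\tau^2)$. Therefore

$$H(X(t)\mid\mathcal G_t)\le n(CT_k+K\tau). \tag{8}$$

Let $\nu_i$ be the conditional law of $X_i(t)$ given $\mathcal G_t$ and the preceding components. Let $r_i$ be one minus its largest probability. Take $\hat Y_i$ to be the most likely value if $r_i\le\tau C^3$, and "?" otherwise.

The left side of (8) equals $\sum_i\mathbb EH(\nu_i)$. Since $H(\nu_i)\ge r_i$, the expected fraction of question marks is $O(C^{-2})$. For the other components, $H(\nu_i)\ge r_i\ln\frac1{\tau C^3}$. Hence, for large $C$,

$$\mathbb P(\hat Y\notin\{Y,?\})\le\frac{CT_k+K\tau}{\ln(1/\tau)-3\ln C}=\lambda T_k+o(\tau)\le\lambda y.$$

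The set $\{i:\hat Y_i\ne X_i(t)\}$ is $\mathcal F_t$-measurable, so Lemma 1(b) allows $\rho=O(g/C^2)$. Then $\rho\ln(q/\tau^2)=O(g/C)$, and (7) follows. ∎

The second constraint comes from silences in the arrival process.

**Lemma 4.** $\bar T\ge x-o(1)$.

**Proof:** Assume $x>0$ and fix $\zeta\in(0,1)$. Put $g_0=(1-\zeta)\theta$ and $W=\tau C/\ln C$. Call $t\in(W,L-W)$ *marked* if $[t-W,t]$ contains an interval $(s,s+g_0)$ with no arrival.

This window contains on the order of $C/\ln C$ disjoint intervals of length $g_0$. Each is independently free of arrivals with probability at least $(1-p)C^{-(1-\zeta)}$. Thus $t$ is marked with probability $1-o(1)$.

Suppose that $t$ is marked and lies in $(u_{k-1},u_k]$ with $P_k\le W$. Then $k\le N$. All symbols chosen before $s+g_0$ are $\mathcal F_s$-measurable. Given $\mathcal F_s$, the symbols sent during $[s+g_0,t_k]$ must therefore determine every $X(u_j)$ with $s<u_j\le u_k$. The chain rule and (4) give

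$$C(t_k-s-g_0)\ge C(u_k-s)-\frac{\lambda+1}{\tau}\sum_{j:\,s<u_j\le u_k}P_j^2. \tag{9}$$

Consequently,

$$T_k\ge g_0-\frac{\lambda+1}{C\tau}\sum_{j:\,|u_j-t|\le W}P_j^2.$$

The intervals with $P_k>W$ have total length at most $\sum_kP_k^2/W$. Integrating over the remaining marked times and averaging over arrival patterns yields

$$\bar T\ge\frac{g_0}\tau\Big(1-o(1)-\frac{\bar P\tau}W\Big)-\frac{2(\lambda+1)W}{C\tau}\bar P=(1-\zeta)x-o(1).$$

Since $\zeta$ is arbitrary, the lemma follows. ∎

**Theorem 1.** *Under (A1) and (A2), if $C\to\infty$ and $\theta/\tau\to x<\infty$, then $\liminf\Delta^-/\tau\ge F(x)$.*

**Proof:** Consider the concave function

$$J(P,T)=\int_0^1\ln\min(Pv,T)\,dv=\begin{cases}\ln T-T/P,&T\le P,\\ \ln P-1,&T\ge P.\end{cases}$$

It vanishes at $(P^*,T^*)$, and its tangent plane there gives

$$J(P,T)\le a(P-P^*)+b(T-T^*),\qquad a=\frac{(\ln y^*)^2}{y^*},\quad b=\frac{1-\ln y^*}{y^*}\ge0. \tag{10}$$

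Choose $M$ so that $\ln P-1\le a(P-P^*)-bT^*$ for all $P\ge M$.

Fix $\gamma$ and an offset $s\in[0,g)$. Sum the numerators in Lemma 3 over $t=s,s+g,\dots$ up to $L-g$. By telescoping, the sum is at most

$$\sum_tI(X(t+g);\mathcal G_{t+g}\mid\mathcal G_t)+n\ln q\le nCL+n\ln q,$$

because $\mathcal G_L$ is determined by $\mathcal F_0$ and the symbols of the block. Let $n\to\infty$, and average over the offset and the arrival pattern. Since $\int_0^Ly\le\sum_kP_k^2/2$, we obtain

$$\frac1L\,\mathbb E\int_0^L\ln\frac{y(t)+g}\tau\,dt\ge-o(1). \tag{11}$$

To bound the integrand, note that for $v\in(0,1]$ and $T\in[0,\infty]$,

$$\min(Pv,T)+2\gamma\le\min\big((P+\sqrt\gamma)v,\ T+\sqrt\gamma\big)\,\big(1+2\sqrt\gamma/v\big).$$

By (10) and the choice of $M$, the mean of the integrand over $[u_{k-1},u_k)$ is therefore at most

$$a(P_k/\tau-P^*)+b(T_k/\tau-T^*)+\omega(\gamma),$$

where $\omega(\gamma)=(a+b)\sqrt\gamma+\int_0^1\ln(1+2\sqrt\gamma/v)\,dv$. The only possible exception is a last interval of length at most $M\tau$, which is negligible as $L\to\infty$. Since $\omega(\gamma)\to0$ as $\gamma\to0$, (11) implies

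$$a(\bar P-P^*)+b(\bar T-T^*)\ge-o(1).$$

It follows that

$$2a\big(\bar T+\bar P/2-F(x)\big)\ge(2a-b)(\bar T-T^*)-o(1).$$

Here $2a-b=(2\ln y^*-1)(\ln y^*+1)/y^*\ge0$. If $x\le\sqrt e$, this coefficient is zero. Otherwise $T^*=x$, and Lemma 4 applies. In both cases, (6) completes the proof. ∎

## IV. Announcement based Coding

### A. Code construction

Lemma 3 suggests that the source should keep a pool of unreported changes in which new ones can hide. The next lemma shows how to profit from such a pool. If the source may name any one of $m$ pending changes, it saves $\ln m$ nats.

**Lemma 5.** *Give the $qn$ changes positive weights $w_z$ with sum $w_+$, and let $k\le m$. For large $n$ there is a prefix code such that every set of $m$ changes has a $k$-subset $V$ with a codeword of length at most*

$$\sum_{z\in V}\ln\frac{w_+}{w_z}-\sum_{j=m-k+1}^m\ln j+O(\ln n).$$

**Proof:** The numbers $\pi(V)=k!\prod_{z\in V}(w_z/w_+)$ sum to at most one. Retain each $k$-set independently with probability $r=\min\{1,n^2/\binom mk\}$.

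The probability that some $m$-set contains no retained set is at most $2^{qn}e^{-n^2}<1/2$. The probability that the retained $\pi$-mass exceeds $2r$ is at most $1/2$. Fix an outcome in which neither happens, and use a Shannon code for the weights $\pi(V)/(2r)$ on the retained sets. ∎

We describe such a codeword as $k$ successive *announcements*. An announcement of $z$, made while $j$ changes are pending, costs $\ln(w_+/w_z)-\ln j$.

Fix $\epsilon>0$, and put $y=y^*\tau$ and $P=(1+\epsilon)P^*\tau$. Small constants $\zeta,\eta>0$ will be chosen in terms of $\epsilon$. Let $\epsilon_0$ correspond to $\eta$ in (A3).

The code restarts with an empty queue in blocks of length $L\sim\tau^{-3}$. It sends the first update of a block uncompressed and then proceeds in *frames*. A frame that starts at an arrival time $u$ ends at the first arrival time $u'\ge u+P$, where the next frame starts.

**Weights:** Use $w_z=\hat c_z+\eta$, where $\hat c_z$ is the predictor in (A3) formed from the frame endpoints so far. If these endpoints do not meet the condition in (A3), use $w_z=1$.

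**Observed changes:** Let $S(t)$ be the set of pairs $(i,\sigma)$, $\sigma\ne X_i(u)$, such that component $i$ equals $\sigma$ in some update that arrived in $(u,t]$. Its unannounced members are pending.

**Early announcements:** At each slot start $t\in(u,u')$, use Lemma 5 to raise the number announced in this frame to

$$\min\big\{|S(t)|,\ \lfloor n\lambda(t-u-y)^+\rfloor\big\}.$$

**Completion:** At time $u'$, announce all pending changes. Then specify which members of $S(u')$ are no longer current.

All messages enter a first-in-first-out queue served by the link. Headers carry the times and the counts $m,k$, at a cost of $o(n)$ per block. When the completion message is received, the destination recovers $X(u')$ from $X(u)$ without error.

### B. Average AoI

Let $\ell=u'-u$, and let $G$ be the longest gap between consecutive arrivals in the frame. Call the frame *regular* if $G\le\zeta\tau$. Put $\mu=\delta^{-1}\ln\frac1{1-p}$, so that $\mu\theta=\ln C$ and $\mu\tau\to\infty$. For a sufficiently large constant $K$, define

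$$\Lambda=K\ell\ln(\mu\tau)\,\mathbf 1\{G>\zeta\tau\},\qquad c=\lambda\epsilon.$$

**Lemma 6.** *Let $\zeta,\eta$ be small enough and $C$ large enough, and fix the arrival times. With probability tending to one as $n\to\infty$, the following bounds hold.*

*(a) For each slot start $s\in(u,u']$, the messages generated in $[s,u']$ have total length at most*

$$n\big[C\big(u'-s+\max(G,y+\delta)\big)+K\tau+\Lambda\big].$$

*(b) If the frame uses the predictor, all its messages have total length at most $n[C\ell-c\tau+\Lambda]$. Otherwise, this holds with an additional $nK\ell$.*

**Proof:** We use Lemma 1(a) without conditioning and omit $o(n)$ terms. We have $|S(u')|\le n\lambda\ell$ and $\ln(w_+/w_z)\le\ln(n\lambda)+K$. The last arrival before $s$ occurred at or after $s-G$. By the announcement rule, the number of announcements made in $[s,u']$ thus satisfies

$$k\le n\lambda\big(u'-s+\max(G,y+\delta)\big). \tag{12}$$

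We will also use $\sum_{j\le m_0}\ln(m_0/j)\le m_0$, which holds for all real $m_0>0$.

*Irregular frames.* The function $|S(t)|$ takes at most $\ell/\delta$ positive values. Hence each value of the pending count occurs in at most $\ell/\delta$ announcements. With $m_0=n\lambda\delta$, the savings of any $k$ announcements total at least $k\ln m_0-(\ell/\delta)m_0$. Their cost is therefore at most $k\ln(1/\delta)+Kn\ell$. Specifying the obsolete changes costs at most $|S(u')|\ln2$. Since $\lambda\ln(1/\delta)\le C+K\ln(\mu\tau)$ and $\ell\ge\tau$, both claims follow from the definition of $\Lambda$.

*Regular frames.* Here $\ell\le P+\zeta\tau$. Only $O(n\tau^2)$ jumps belong to components that jump more than once, so the obsolete changes cost $O(n\tau^2\ln(1/\tau))$. Also,

$$|S(t)|\ge n\lambda(t-u-\zeta\tau)-O(n\tau^2).$$

Put $y'=y-2\zeta\tau$ and $m_0=n\lambda y'$. Every early announcement is made with at least $m_0$ changes pending. At completion, the pending count runs down to one. The last $k$ announcements therefore save at least $k\ln m_0-m_0$, and cost at most $k\ln(1/\tau)+O(n\tau)$. With (12), this proves (a). It also proves (b) for frames without the predictor.

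With the predictor, (A2) and (A3) give $w_+=n(\lambda+O(\eta))$. Moreover,

$$c_z\ln(c_z/w_z)\le|c_z-\hat c_z|\,\big(1+\ln(B/\eta)\big).$$

Replace the sum of $\ln(1/w_z)$ over all jumps by its compensator, as in Lemma 1. Discarding the components with repeated jumps then gives

$$\sum_{z\in S(u')}\ln\frac1{w_z}\le n\ell\big(\kappa+O(\eta\ln\tfrac1\eta)\big)+O(n\tau^2).$$

The total length of the frame's messages, divided by $n$, is thus at most

$$C\ell-\lambda\Big(\ell\ln\frac{y'}\tau-y'\Big)+O(\eta\ln\tfrac1\eta)\,\ell+o(\tau).$$

Since $\ell\ge P$, we have $\ell\ln y^*-y\ge\epsilon y^*\tau$. As $y^*>1$, part (b) holds once $\zeta$ and $\eta$ are small enough. ∎

**Theorem 2.** *Under (A1)–(A3), if $C\to\infty$ and $\theta/\tau\to x<\infty$, then*

$$\frac{\Delta^-}\tau\to F(x)\qquad\text{and}\qquad\frac{\Delta^+}\tau\to F(x).$$

*The limit is approached by codes that never output an incorrect update.*

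**Proof:** By Theorem 1, only the upper bound remains. We may use capacity $C+1/C$, because this change multiplies $\tau$ and $\theta$ by $1+o(1)$.

The extra capacity carries uncompressed updates one after another, without preemption. This guarantees $\mathbb E\Delta(t)^2=O(C^2)$, uniformly in $t$ and large $n$. By the Cauchy–Schwarz inequality, any set of times that occupies an expected fraction $O(\tau^3)$ of a block contributes $o(\tau)$ to the average AoI.

We may therefore disregard blocks that contain a silence longer than $\epsilon_0/2$, whose probability is $o(\tau^3)$. We may also disregard blocks in which a bound of Lemma 6 fails, whose probability vanishes with $n$. In the remaining blocks, only the first $O(1/\tau)$ frames lack the predictor. These frames and the initial uncompressed update add at most $Kn$ nats to the bounds of Lemma 6.

Let $T_k$ be the delay of the update that ends frame $k$. Its departure time is the maximum, over earlier release times $s$, of $s$ plus the service time of the messages from $s$ through its completion message. Allow one more slot for reception. Apart from the initial $Kn$ nats, Lemma 6 gives

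$$T_k\le\delta+\max_{j\le k}\Big\{\max(G_j,y+\delta)+\frac1C\Big(K\tau+\sum_{i=j}^k\Lambda_i-(k-j)c\tau\Big)\Big\}.$$

The initial work affects only the terms with $j=O(1/\tau)$. For $k\ge k_0$, with a suitable $k_0=O(1/\tau)$, one third of $(k-j)c\tau$ covers it. Put $T'=(1+\epsilon)T^*\tau$. Dividing the other two thirds between $G_j$ and the $\Lambda_i$, we obtain

$$T_k\le\tilde T_k:=T'+o(\tau)+V_k+V'_k\qquad(k\ge k_0),$$

where

$$V_k=\max_{j\le k}\Big(G_j-T'-\frac{(k-j)c\tau}{3C}\Big)^+,\qquad V_k'=\frac1C\max_{j\le k}\Big(\sum_{i=j}^k\big(\Lambda_i-\tfrac{c\tau}3\big)\Big)^+.$$

These variables depend only on the arrivals, and we estimate them without conditioning. The pairs $(\ell_j,G_j)$ are independent and identically distributed. A frame has at most $P/\delta+1$ gaps, so

$$\mathbb P(G>v)\le K\mu\tau e^{-\mu v},\qquad P\le\ell\le P+G.$$

Since $\mu\tau\to\infty$, it follows that $\mathbb E\ell\sim P$, $\mathbb E\ell^2\sim P^2$ and $\mathbb E\Lambda^2=o(\tau^2)$.

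Summing the tail bound over $j$ gives

$$\mathbb EV_k^2\le K\mu^{-2}(\mu\tau+C)e^{-\mu T'}=o(\tau^2),$$

because $T'\ge\tau$ and $\mu T'\ge(1+\epsilon/2)\ln C$ for large $C$.

For $V'_k$ we use Kingman's bound [23]: a random walk whose independent, identically distributed steps have mean $-m<0$ and variance $v$ has expected maximum at most $v/(2m)$. It gives $\mathbb EV_k'=o(\tau)$. Also, $V_k'\le V_{k-1}'+\Lambda_k/C$, and $V'_{k-1}$ is independent of $\ell_k$. Uniformly in $k$, therefore,

$$\mathbb E\big[\ell_k(\tilde T_k+\ell_k/2)\big]\le P(T'+P/2)+o(\tau^2).$$

The time until frame $k_0$ is delivered has mean $O(1)$ and may be disregarded. A block meets at most $L/P+1$ frames. By the accounting in (5),

$$\Delta^+\le T'+P/2+o(\tau)=(1+\epsilon)F(x)\tau+o(\tau).$$

Since $\epsilon$ is arbitrary, the theorem follows. ∎

**Remark:** When $x\le\sqrt e$, we have $P^*=2T^*$. In the limit, half of the changes in each delivered update are announced before that update exists. This fraction is $1-\ln y^*$ in general, and it falls to zero at $x=e$.

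## V. Comparison with Packet Policies

We now return to the packet model and credit it with ideal differential compression. Let $h(g)=\liminf_n\frac1nH(X(g)\mid\mathcal F_0)$. By stationarity, $h$ is nondecreasing. It satisfies the lower bounds (3) and (4).

**Definition 3 (Packet Policy).** *A packet policy makes causal decisions based on the arrival times. It sends updates as separate packets, no part of which can be transmitted before the update arrives. Packets are decoded in time-stamp order. The first has size $n\sup_gh(g)$, and the $k$th has size $nh(P_k)$ for $k\ge2$. The policy is a skip-or-switch policy if, as in [2], each delivered packet is transmitted without interruption from its arrival slot.*

**Theorem 3.** *Assume (A1) and (A2), and let $C\to\infty$ with $\theta/\tau\to x<\infty$.*

*(a) Every packet policy has average AoI at least $\big(\max(x,e)+e/2-o(1)\big)\tau$.*

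*(b) For large $C$, every skip-or-switch policy has average AoI at least*

$$\frac12\sqrt{\frac{(1-p)\,\delta\,\tau\, C}{p\,(\lambda+1)}}.$$

*If $x>0$, this is at least a positive constant times $\tau\sqrt{C/\ln C}$.*

**Proof:** Define $\bar P$ and $\bar T$ from the policy's schedule on $[0,L]$. We may assume that the average AoI is finite, so that $\mathbb EP_{N+1}=O(\sqrt L)$ by (5). We let $L\to\infty$ first.

(a) We may assume that $\bar P$ is bounded as $C\to\infty$. Fix $\epsilon\in(0,1)$ and put $P_-=(e-\epsilon)\tau$. By (3), $h(g)\ge Cg$ for $g\le P_-$ when $C$ is large.

Given $k\le N$, let $j\le k$ be the last index with $P_j>P_-$, or let $j=1$ if there is none. Packets $j,\dots,k$ are all sent during $[u_j,t_k]$. Hence $t_k-u_j\ge P_-+u_k-u_j$, that is, $T_k\ge P_-$. Inequality (9) also holds for packets, by (4), so the proof of Lemma 4 applies. Thus $\bar T\ge\max(x,e)-o(1)$.

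Next, uniformly in $g>0$,

$$Cg-h(g)\le\lambda g\Big(\frac g{e\tau}-1\Big)+o(1)\Big(g+\frac{g^2}\tau\Big).$$

For $g\le C^2\tau$, this follows from (3) and $\ln v\le v-1$. For larger $g$, it follows from $h\ge0$. Summing over the packets and using $\sum_{k\le N}h(P_k)\le CL$ gives $\bar P\ge e-o(1)$. Part (a) now follows from (5).

(b) After each delivery, the link does no useful work until the next arrival. This wait is independent of the past and has mean $m=\delta(1-p)/p$. The last wait extends beyond $L$ by at most $m$ in expectation. Using (4),

$$m(\mathbb EN-1)\le L-\frac1C\,\mathbb E\sum_{k\le N}h(P_k)\le\frac{(\lambda+1)\bar PL}C+O(\sqrt L).$$

The Cauchy–Schwarz inequality gives $L^2\le(\mathbb EN+1)\bar PL\tau$. Combining the two bounds,

$$\liminf_{L\to\infty}\bar P^2\ge\frac{mC}{(\lambda+1)\tau}.$$

The average AoI over $[0,L]$ is at least $\bar P\tau/2$, which proves the stated bound. If $x>0$, then $\delta$ is of order $\tau/\ln C$ by (1). ∎

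Under (A1)–(A3), Theorems 2 and 3 separate two losses in this limit. Sending updates as separate packets is strictly suboptimal for $x<e$, and costs a factor of at least $3\sqrt e/4\approx1.24$ for $x\le\sqrt e$, whatever the buffer size. Requiring the source also to skip or switch at each arrival costs an unbounded factor for every $x>0$.
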